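# Approximating Semidefinite Relaxations with Locally Cooled Parallel Boltzmann Machines in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the synchronously parallel Boltzmann machine with one change to its cooling schedule: every neuron has its own temperature, which it raises while it is polarized and lowers otherwise. Fix an activation level and an accuracy. We prove that for every symmetric weight matrix with zero diagonal, the firing probabilities recorded during $O(\log^6 n)$ steps give, in expectation, a nearly optimal solution of a semidefinite program. There is an additive noise term, which is removed by duplicating neurons to a total of $O(n\log^8 n)$. The program relaxes a mixture of the energy and the pseudo energy whose weights depend on the activation level. After a randomized local readout of the records, the full parallel machine attains in expectation $0.27$ times the optimum of every bilinear problem and $0.878$ times the maximum cut of every graph with nonnegative weights. None of these bounds on time, size and ratio depends on the connectivity.

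## 1 Introduction

Let $W\neq0$ be a real symmetric $n\times n$ matrix with zero diagonal. The Boltzmann machine with weights $W$ has configurations $x\in\{-1,1\}^n$ and energy $\mathcal H_x=-\frac12x^TWx$. We allow neuron $i$ its own temperature $T_i$. A trial of the *synchronously parallel machine* [1] with activation level $\alpha\in(0,1]$ has three steps:

1. every neuron computes its *polarization* $m_i=\tanh((Wx)_i/T_i)$ and independently draws a proposal $y_i\in\{-1,1\}$ with mean $m_i$
2. every neuron is active with probability $\alpha$, independently, and the active neurons adopt their proposals
3. the new states are sent to the neighbors

An active neuron thus flips with Glauber's probability. The machine is *full parallel* if $\alpha=1$. In that case, as a common temperature tends to zero, the stationary distribution concentrates on the minima of the *pseudo energy* [18, 19]

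$$\overline{\mathcal H}_x=-\sum_i|(Wx)_i|=-\max_{s\in\{-1,1\}^n}s^TWx .$$

FAASSEN [6] proved that this bilinear problem is NP-hard, using a gadget that maps quadratic problems onto it. In his max cut simulations the gadget left no speedup at average degree 20, whereas random bilinear problems showed a linear speedup. He proposed that full parallel machines could optimize in real time if they were used directly on bilinear problems. He also discussed a conjecture of AARTS and ZWIETERING [19]: a machine with activation level $\alpha$ should minimize $(1-\alpha)\mathcal H+\alpha\overline{\mathcal H}$, and below a critical level it should minimize $\mathcal H$ itself.

Both questions ask what a parallel machine optimizes, and how fast. Since exact optimization is NP-hard, the natural benchmark is semidefinite programming. It gives constant approximation ratios for max cut (GOEMANS and WILLIAMSON [8]) and for bilinear problems (ALON and NAOR [3]).

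The results on spin dynamics that we know do not reach this benchmark. FUKUSHIMA-KIMURA et al. [7] prove rapid mixing of a parallel machine at high temperature, and convergence under logarithmic cooling. The parallel samplers of [10, 14] need bounds on the interaction strength. LIU et al. [15] analyze sequential dynamics without mixing, over polynomially many steps, on triangle-free graphs and spiked models. They ask whether such dynamics can match semidefinite methods on less random inputs. MEI et al. [17] reach the semidefinite value with continuous vector spins and a second order method.

In this paper we show that the parallel machine reaches the benchmark if it is *locally cooled*. The trials are grouped into $R$ stages of $p$ trials each. Let $e_i$ be the average of $m_i^2$ over a stage. At the end of that stage neuron $i$ sets

$$T_i\leftarrow\max\left\{\tau,\ T_i\,e^{\kappa(e_i-\theta^2)}\right\}. \tag{1}$$

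This is geometric cooling, with reheating in proportion to the neuron's own polarization. Rules of this kind are known as heuristics. LEINBACH [12] let units control their own temperatures, and (1) is a stochastic counterpart of the amplitude control of LELEU et al. [13]. Our contribution is the worst case analysis.

Let $\rho_i$ be the Euclidean norm of row $i$ of $W$, and let $\rho=\max_i\rho_i$. For an accuracy $\varepsilon\in(0,\frac12]$ we take

$$p=\left\lceil\frac{100}{\alpha\varepsilon}\ln\frac n{\alpha\varepsilon}\right\rceil,\quad R=p^5,\quad \kappa=\frac\varepsilon4,\quad \theta^2=\frac{\alpha}{900p^3},\quad \tau=\left(\frac{120p}{\alpha}\right)^4\rho . \tag{2}$$

The machine starts from a uniformly random configuration, with all temperatures equal to $\sqrt n\,\tau$. The constants are chosen for ease of proof and are far from practical.

For a family $u=(u_i)$ of Euclidean vectors put $W[u]=\sum_{i,j}w_{ij}\langle u_i,u_j\rangle$. For $0\le\alpha\le1$ define

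$$\mathrm{sdp}_\alpha(W)=\max\left\{W[u]-\lambda W[v]\ :\ |u_i|^2+|v_i|^2\le1\text{ for all }i\right\},\qquad\lambda=\frac\alpha{2-\alpha}. \tag{3}$$

Two configurations $s,x$ give the feasible point $u=(s+x)/2$, $v=(s-x)/2$, whose value is

$$\frac{s^TWx-(1-\alpha)(\mathcal H_s+\mathcal H_x)}{2-\alpha}.$$

So (3) relaxes a mixture of the two energies. For $\alpha=1$ it is the Grothendieck relaxation of the bilinear problem. For $\alpha=0$ it is the usual relaxation of $\max x^TWx$.

We prove that in $p^6$ trials the polarizations recorded by the neurons yield a feasible point of (3) with expected value at least $(1-\varepsilon)\,\mathrm{sdp}_\alpha(W)-2n\tau$. The temperatures yield a matching dual solution. Duplicating neurons removes the term $2n\tau$. The solution is read from the records, and we make no claim about the last configuration.

Section 2 contains the main estimate: an unstable machine becomes polarized where its unstable modes lie. Section 3 deduces the result above, and Section 4 turns it into approximation ratios.

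## 2 Linear response

In this section we study one stage. Its initial configuration $x(0)$ is arbitrary, and $T=\mathrm{diag}(T_i)$ is fixed with $\tau\le T_i\le\sqrt n\,\tau$. With unequal temperatures the chain need not be reversible, so we cannot use detailed balance.

We write $\|X\|$ for the operator norm and $\|X\|_q$ for the Schatten norms. They satisfy Hölder's inequality $\|XY\|_q\le\|X\|_{q'}\|Y\|_{q''}$ for $1/q=1/q'+1/q''$. Put

$$J=T^{-1}W,\qquad A=T^{-1/2}WT^{-1/2},\qquad G=(1-\alpha)I+\alpha A,$$

$$g=\|G\|_{2p},\qquad\mu_i=\frac{(G^{2p})_{ii}}{g^{2p}} .$$

The matrix $G$ is similar to the linearization of one trial at zero polarization. The probability vector $\mu$ locates its fastest growing modes. We also use

$$K=\frac3\alpha,\qquad\eta=\frac1{40Kp},\qquad\sigma=\eta^4=\frac\rho\tau,\qquad Y_*=100Kn^{5/2}.$$

All rows and columns of $J$ and $A$ have Euclidean norm at most $\sigma$. We assume that the machine is unstable in the sense that

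$$g^{2p}\ge Y_*,\qquad g\le2 . \tag{4}$$

In particular $1+\|A\|\le K$ and $\|I\|_{2p}\le g$.

The argument compares two facts. The expected effect of one spin on a later spin is bounded, while the powers of $G$ grow exponentially. We show that only polarization on the modes described by $\mu$ can account for the difference.

**A chain rule.** For a function $f$ of the configuration let $\partial_jf(x)=\frac{x_j}2(f(x)-f(x^j))$, where $x^j$ is $x$ with spin $j$ flipped. Let $\pi_b$ be the product distribution with means $\tanh b_i$. A trial leads from $x$ to

$$x'=\Pi y+(I-\Pi)x,$$

where $y$ has law $\pi_b$ with $b=Jx$, and $\Pi$ is the diagonal projection onto the active neurons. Write $Pf(x)=\mathbb Ef(x')$. For $0\le s\le1$ put

$$b(j,s)=b-2sx_jJ_{\cdot j},\qquad L_j(s)=\frac{\pi_{b(j,s)}(y)}{\pi_b(y)} .$$

Fix $\Pi$, and let $\phi(x,b')$ be the mean of $f(x')$ when $y$ has law $\pi_{b'}$. Then

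$$\frac{\partial\phi}{\partial b_i'}(x,b')=\Pi_{ii}\,\mathrm{sech}^2(b_i')\,\mathbb E_{b'}\,\partial_if(x'),$$

$$\frac{x_j}2\left(\phi(x,b')-\phi(x^j,b')\right)=(1-\Pi_{jj})\,\mathbb E_{b'}\,\partial_jf(x').$$

We pass from $\phi(x,Jx)$ to $\phi(x^j,Jx^j)$ by moving the second argument along $b(j,s)$ and then changing the first. The likelihood ratios turn all means into means under $\pi_b$. Averaging over $\Pi$ gives

$$\partial_jPf(x)=\mathbb E\sum_i\partial_if(x')\,(T^{-1/2}MT^{1/2})_{ij},$$

where

$$M_{ij}=\Pi_{ii}A_{ij}\int_0^1\mathrm{sech}^2(b_i(j,s))\,L_j(s)\,ds+\delta_{ij}(1-\Pi_{jj})L_j(1).$$

Let $M_t$ be this random matrix for the trial that starts at $x(t)$. Iterate the identity $p$ times with $f(x)=x_i$. Since $|\partial_jP^pf|\le1$ and $T_i/T_j\le\sqrt n$, every entry of $\mathbb E[M_{p-1}\cdots M_0]$ has modulus at most $n^{1/4}$. Hence

$$\left\|\mathbb E[M_{p-1}\cdots M_0]\right\|_2\le n^{5/4}. \tag{5}$$

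**The main part of $M$.** Until (10), the configuration $x$ is given and expectations refer to one trial. Let $D=\mathrm{diag}(m_i^2)$ and

$$B=I-\Pi+\Pi(I-D)A,\qquad\bar B=\mathbb EB=G-\alpha DA,\qquad\Xi=M-B.$$

Put $Z=\max_j|\sum_iJ_{ij}(y_i-m_i)|$. Since $0\le(\ln\cosh)''\le1$, we have

$$|\ln L_j(s)|\le\zeta:=2Z+2\sigma^2 .$$

The function $\mathrm{sech}^2$ is 1-Lipschitz. Replacing $\mathrm{sech}^2(b_i(j,s))$ by $1-m_i^2$ therefore changes $M_{ij}$ by at most $2e^\zeta w_{ij}^2/\tau^2$. The row and column sums of these bounds are at most $2\sigma^2e^\zeta$, and so is the norm of the change. After the replacement, the likelihood ratios act only as diagonal factors on the right. Consequently

$$\|\Xi\|\le(1+\|A\|)(e^\zeta-1)+2\sigma^2e^\zeta\le K\left(e^{2Z+4\sigma^2}-1\right).$$

Hoeffding's lemma gives $\mathbb Ee^{Z/\sigma}\le2n\sqrt e$. By Jensen's inequality,

$$\mathbb Ee^{2Z+4\sigma^2}\le\exp\left(\sigma(2\ln(2n)+1)+4\sigma^2\right)\le e^{p\sigma}.$$

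It follows that

$$\mathbb E\|\Xi\|\le2Kp\sigma\le\eta^2 . \tag{6}$$

**A norm adapted to the machine.** For $\alpha<1$ the matrices $B$ and $\bar B$ can expand more than $G$ does, so we change the norm. Write $A=HSH$, where $H=|A|^{1/2}$ and $S=\mathrm{sgn}\,A$, with $\mathrm{sgn}\,0=1$. For $0\le t\le p$ put

$$q_t=\frac{2p}{p+t}\in[1,2],\qquad N_t(V)=\|HV\|_{q_t}+\eta\|V\|_{q_t}.$$

Since $1/q_{t+1}=1/q_t+1/(2p)$, every matrix satisfies $\|V\|_{q_{t+1}}\le g\|V\|_{q_t}$. We need three estimates for a fixed matrix $V$.

First, $H\bar B=CSH$ with the symmetric matrix $C=(1-\alpha)S+\alpha H(I-D)H$. We have $-I\preceq C\preceq SG$. Monotonicity of eigenvalues gives $\|C\|_{2p}^{2p}\le g^{2p}+n\le2g^{2p}$, so

$$\|H\bar BV\|_{q_{t+1}}\le2^{1/(2p)}g\,\|HV\|_{q_t}. \tag{7}$$

Second, $(H^2)_{ii}\le((A^2)_{ii})^{1/2}\le\sigma$. Independence of the activations then gives

$$\mathbb E\left[(\Pi-\alpha I)H^2(\Pi-\alpha I)\right]\preceq\sigma I .$$

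For $1\le q\le2$ the map $X\mapsto\mathrm{tr}\,X^{q/2}$ is concave and increasing on positive semidefinite matrices. Hence $\mathbb E\|H(\Pi-\alpha I)V'\|_q\le\sqrt\sigma\,\|V'\|_q$ for every fixed $V'$. We apply this to $B-\bar B=(\Pi-\alpha I)((I-D)A-I)$, and bound $H\Xi$ by (6) and $\|H\|\le\sqrt K$. The result is

$$\mathbb E\|H(M-\bar B)V\|_{q_{t+1}}\le2K\eta^2g\,\|V\|_{q_t}. \tag{8}$$

Third, $MV=(I-\Pi)V+\Pi(I-D)HS\,HV+\Xi V$, so

$$\mathbb E\|MV\|_{q_{t+1}}\le g\left((1+\eta^2)\|V\|_{q_t}+\sqrt K\,\|HV\|_{q_t}\right). \tag{9}$$

Both $2^{1/(2p)}+\eta\sqrt K$ and $1+\eta^2+2K\eta$ are at most $1+0.6/p$. Adding (7), (8) and $\eta$ times (9) gives

$$\mathbb E\,N_{t+1}(MV)\le\left(1+\frac{0.6}p\right)g\,N_t(V). \tag{10}$$

**Comparison with the linear machine.** Let $\Delta_t=M_{t-1}\cdots M_0G^p-G^{p+t}$. Then $\Delta_0=0$ and

$$\Delta_{t+1}=M_t\Delta_t+(M_t-G)G^{p+t}.$$

The matrix $\Delta_t$ is determined before trial $t$, so (10) applies to the first term. For the second term we use $\|G^{p+t}\|_{q_t}=g^{p+t}$ and

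$$\|D_tG^p\|_2=g^p\gamma_t,\qquad\gamma_t=\Big(\sum_i\mu_i\,m_i(t)^4\Big)^{1/2}.$$

The matrices $A$ and $G$ commute, and $\|\alpha A\|_{2p}\le2g$. Hölder's inequality therefore gives

$$\|H(\bar B_t-G)G^{p+t}\|_{q_{t+1}}\le\|H\|\,\|D_tG^p\|_2\,\|\alpha A\|_{2p}\,g^t\le2\sqrt K\,\gamma_t\,g^{p+t+1}.$$

We combine this with (8), and use $\mathbb E\|M_t-G\|\le2K$ for the second part of the norm $N_{t+1}$. For $d_t=\mathbb EN_t(\Delta_t)/g^{p+t}$ we obtain

$$d_{t+1}\le\left(1+\frac{0.6}p\right)d_t+2K\eta^2+2K\eta+2\sqrt K\,\mathbb E\gamma_t .$$

Since $e^{0.6}<2$ and $4K\eta=1/(10p)$,

$$d_p\le\frac15+4\sqrt K\sum_{t<p}\mathbb E\gamma_t. \tag{11}$$

It remains to bound $d_p$ from below. On each eigenspace of $A$ we have $H\ge1$ or $|G|\le1$. Thus $\mathrm{tr}(HG^{2p})\ge g^{2p}-n$. By (5) and (4),

$$g^{2p}d_p\ge|\mathrm{tr}(H\,\mathbb E\Delta_p)|\ge g^{2p}-n-\sqrt K\,n^{5/4}g^p\ge0.89\,g^{2p}.$$

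With (11) this gives $\sum_{t<p}\mathbb E\gamma_t\ge1/(6\sqrt K)$. The Cauchy–Schwarz inequality and $m_i^4\le m_i^2$ now prove the following.

**Lemma 1** *Suppose that the temperatures of a stage lie in $[\tau,\sqrt n\,\tau]$ and satisfy (4). Then, from every initial configuration,*

$$\mathbb E\sum_i\mu_ie_i\ge\frac{\alpha}{108p^2}.$$

## 3 Semidefinite programming and local temperatures

We now follow a whole run. Stages are numbered $r=0,\dots,R-1$ and trials $t=0,\dots,t_*-1$, where $t_*=pR$.

The temperatures stay in the range required by Lemma 1. Every field satisfies $|(Wx)_i|\le\sqrt n\rho$, so a neuron can only heat up when $T_i<\sqrt n\rho/\theta$. Since $e^\kappa<2$ and $2\rho/\theta\le\tau$, we always have $\tau\le T_i\le\sqrt n\,\tau$.

In particular $T_i(R)\le T_i(0)$. Taking logarithms in (1) and summing gives $\sum_re_i(r)\le R\theta^2$. Thus in every run

$$\sum_{t<t_*}m_i(t)^2\le\theta^2t_*\qquad\text{for all }i. \tag{12}$$

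**The dual solution.** We use the potential $Y_r=\mathrm{tr}\,G(r)^{2p}$. Trace potentials combined with multiplicative updates are standard in semidefinite solvers [4, 9].

Fix a stage, put $c=e^{\kappa\theta^2}$, and define a positive diagonal matrix $F$ by

$$F_{ii}^2=\frac{T_i(r)}{c\,T_i(r+1)}\le e^{-\kappa e_i}\le1-\frac{\kappa e_i}2 .$$

Then $A(r+1)=cFAF$. The function $\varphi(z)=(1-\alpha+\alpha z)^{2p}$ is convex, and $\varphi(0)\le1$.

Let $\psi$ be a unit eigenvector of $FAF$. Its eigenvalue is the mean of a probability measure, namely the spectral measure of $A$ at $F\psi$ together with an atom of mass $1-|F\psi|^2$ at zero. Applying Jensen's inequality and summing over an eigenbasis gives

$$\mathrm{tr}\,\varphi(FAF)\le\mathrm{tr}(F\varphi(A)F)+n\le Y':=Y_r\Big(1-\frac\kappa2\sum_i\mu_ie_i\Big)+n .$$

Moreover

$$G(r+1)=c\left((1-\alpha)I+\alpha FAF\right)-(c-1)(1-\alpha)I .$$

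Since $Y'\ge n$ and $2c-1\le c^2$, the triangle inequality for $\|\cdot\|_{2p}$ yields

$$Y_{r+1}\le e^{4p\kappa\theta^2}\,Y'. \tag{13}$$

Put $Y^*=(1+\alpha\varepsilon/4)^{2p}$. If $Y_*\le Y_r\le Y^*$, then Lemma 1 applies. Because $4p\theta^2\le\alpha/(216p^2)$, the conditional mean of $Y_{r+1}$ is then at most $Y_r+2n$. If $Y_r<Y_*$, then (13) gives $Y_{r+1}\le2(Y_r+n)\le Y_r+3Y_*$.

Initially $\|A\|\le1$, so $Y_0\le n$. Stop the process when it first exceeds $Y^*$. The stopped process has mean at most $4RY_*$ after $R$ stages. Let $\omega=n/(\alpha\varepsilon)\ge4$. Then $p\le100\omega^2\le\omega^6$, and

$$4RY_*=1200\,p^5n^{5/2}/\alpha\le\omega^{38},\qquad Y^*\ge e^{4p\alpha\varepsilon/9}\ge\omega^{44}.$$

By Markov's inequality, with probability at least $1-\omega^{-6}$ we have $\|G(r)\|\le1+\alpha\varepsilon/4$ at every stage. The two ends of the spectrum give

$$W\preceq\left(1+\frac\varepsilon4\right)T(r),\qquad-\lambda W\preceq\left(1+\frac\varepsilon4\right)T(r). \tag{14}$$

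Write $\Theta_r=\sum_iT_i(r)$ and $\Theta=\min_{r<R}\Theta_r$. Inserting (14) into (3) shows that $\mathrm{sdp}_\alpha(W)\le(1+\varepsilon/4)\Theta_r$. Hence

$$\mathbb E\Theta\ge\left(1-\frac\varepsilon2\right)\mathrm{sdp}_\alpha(W). \tag{15}$$

**Reheating balances cooling.** Let $U_r=\sum_iT_i(r)e_i(r)$. We use $T_i\ge\tau$ and the inequality $e^{\kappa z}-1\le\kappa e^\kappa z$ for $0\le z\le1$. In both cases of the maximum in (1) they give

$$c\,T_i(r+1)\le T_i(r)+\kappa e^\kappa\left(T_i(r)e_i(r)+\theta^2\tau\right).$$

Summing over $i$ and taking logarithms,

$$\ln\Theta_{r+1}-\ln\Theta_r\le-\kappa\theta^2+\kappa e^\kappa\,\frac{U_r+\theta^2n\tau}{\Theta}.$$

The sum of the left sides over $r$ is at least $-\frac12\ln n$. By (2), $(\ln n)/(2\kappa)\le\frac\varepsilon4R\theta^2$. Therefore in every run

$$\frac1{R\theta^2}\sum_rU_r\ge\left(1-\frac\varepsilon2\right)\Theta-n\tau . \tag{16}$$

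**The primal solution.** Each neuron keeps a running average of its polarization:

$$z(0)=0,\qquad z(t+1)=(1-\alpha)z(t)+\alpha m(t).$$

We split $m(t)$ into a steady part $a(t)=\frac12(z(t+1)+z(t))$ and an oscillating part $o(t)=m(t)-a(t)$. Then $z(t)=a(t)-\lambda o(t)$ and $z(t+1)=a(t)+\lambda o(t)$. The mixed products telescope:

$$2\lambda\sum_{t<t_*}\left(a_i(t)o_j(t)+a_j(t)o_i(t)\right)=z_i(t_*)z_j(t_*).$$

It follows that

$$\sum_tm_i(t)^2=\sum_t\left(a_i(t)^2+o_i(t)^2\right)+\frac{z_i(t_*)^2}{2\lambda},$$

$$\sum_tm(t)^TWz(t)=\sum_t\left(a(t)^TWa(t)-\lambda\,o(t)^TWo(t)\right)+\frac{1-\lambda}{4\lambda}\,z(t_*)^TWz(t_*).$$

The *record* of neuron $i$ is the pair of vectors

$$u_i=\frac1{\theta\sqrt{t_*}}\left((a_i(t))_{t<t_*},\ \sqrt{\tfrac{1-\lambda}{4\lambda}}\;z_i(t_*)\right),\qquad v_i=\frac1{\theta\sqrt{t_*}}\,(o_i(t))_{t<t_*}.$$

By (12) the records are feasible for (3). Their value is

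$$\mathrm{val}=W[u]-\lambda W[v]=\frac1{\theta^2t_*}\sum_tm(t)^TWz(t).$$

To estimate it, put $\xi(t)=x(t)-z(t)$, so that $|\xi_i(t)|\le2$. Given the past, the coordinates of $\xi(t+1)-(1-\alpha)\xi(t)$ are independent and centered. The coordinates of $\xi(0)$ are also independent and centered. By induction $\mathbb E\,\xi_i(t)\xi_j(t)=0$ for $i\ne j$, and so $\mathbb E(W\xi(t))_i^2\le4\rho^2$. The Cauchy–Schwarz inequality and (12) give

$$\frac1{\theta^2t_*}\,\mathbb E\Big|\sum_tm(t)^TW\xi(t)\Big|\le\frac{2n\rho}\theta\le n\tau .$$

On the other hand,

$$m(t)^TWx(t)=\sum_iT_i\,m_i(t)\,\mathrm{artanh}\,m_i(t)\ge\sum_iT_i\,m_i(t)^2 .$$

Summing over $t$ and using (16), we obtain

$$\mathbb E\,\mathrm{val}\ge\left(1-\frac\varepsilon2\right)\mathbb E\Theta-2n\tau . \tag{17}$$

**Removing the noise term.** We first record a bound that goes back to Littlewood. Let $s_i$ be row $i$ of $W$ divided by $\rho_i$ (or zero if $\rho_i=0$), and let $x_i$ be the $i$-th basis vector. The families $u=(s+x)/2$ and $v=(s-x)/2$ satisfy $W[u]-W[v]=\sum_i\rho_i$. Both $W[u]$ and $-\lambda W[v]$ are at most $\mathrm{sdp}_\alpha(W)$. Since $1+1/\lambda=2/\alpha$,

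$$\sum_i\rho_i\le\frac2\alpha\,\mathrm{sdp}_\alpha(W). \tag{18}$$

Let $\bar\rho$ be the mean of the $\rho_i$, and let $k$ be a positive integer. In the *twinned machine*, neuron $i$ is replaced by

$$k_i=k\max\{1,\lceil\rho_i/\bar\rho\rceil\}$$

twins. Each twin of $i$ is linked to each twin of $j$ with weight $w_{ij}/(k_ik_j)$. Twins of the same neuron are not linked.

There are at most $2kn$ twins, and every row of the new matrix has norm at most $\bar\rho k^{-3/2}$. By (18), the noise term of the twinned machine is at most

$$\frac8{\alpha\sqrt k}\left(\frac{120p}\alpha\right)^4\mathrm{sdp}_\alpha(W),$$

where $p$ is computed from (2) for $2kn$ neurons. We take the least $k$ for which the factor in front of $\mathrm{sdp}_\alpha(W)$ is at most $\varepsilon$. Since $p$ grows only logarithmically with $k$, this $k$ is bounded by a polynomial in $\ln n$, $1/\alpha$ and $1/\varepsilon$.

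Copying vectors to twins shows that twinning does not decrease $\mathrm{sdp}_\alpha$. Twins always see the same field, so they have the same temperature and the same record. Their records therefore form a feasible point for $W$ with the same value. Together with (14), (15) and (17), this proves our main result.

**Theorem 1** *Let $W\ne0$ be symmetric with zero diagonal, let $0<\alpha\le1$ and $0<\varepsilon\le\frac12$. Run the locally cooled machine (1), (2) for $p^6$ trials.*

*i) With probability at least $1-n^{-6}$, the temperatures satisfy (14) at every stage, and so $(1+\varepsilon/4)\sum_iT_i\ge\mathrm{sdp}_\alpha(W)$.*

*ii) The records are feasible for (3) in every run, and*

$$\mathbb E\,\mathrm{val}\ \ge\ \left(1-\frac\varepsilon2\right)\mathbb E\min_{r<R}\sum_iT_i(r)-2n\tau\ \ge\ (1-\varepsilon)\,\mathrm{sdp}_\alpha(W)-2n\tau .$$

*iii) The twinned machine, run with its own parameters (2), gives feasible records with*

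$$\mathbb E\,\mathrm{val}\ge(1-2\varepsilon)\,\mathrm{sdp}_\alpha(W).$$

*It has at most $2kn$ neurons. Both $k$ and the number of trials are bounded by polynomials in $\ln n$, $1/\alpha$ and $1/\varepsilon$ that do not depend on $W$. For fixed $\alpha$ and $\varepsilon$ they are $O(\log^8n)$ and $O(\log^6n)$.*

## 4 Interpretation and Approximation Results

The two inequalities in (14) correspond to two ways in which a parallel machine becomes unstable. A steady pattern grows if an eigenvalue of $G$ exceeds $1$. A pattern of period two grows if an eigenvalue lies below $-1$. Local cooling holds the machine near the boundary of stability, and the records $u$ and $v$ collect the two kinds of pattern. Lowering $\alpha$ lowers the weight $\lambda$ of the oscillating kind.

**The critical activation level.** Theorem 1 gives a counterpart of the conjecture of AARTS and ZWIETERING for the relaxed problem. The conjecture itself concerns a common temperature tending to zero, and we do not decide it.

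Suppose that the graph of $W$ has chromatic number $\chi$ and that $\alpha\le2/\chi$, which means $\lambda(\chi-1)\le1$. We use a vector coloring, in the manner of [2]. Give the color classes the vertices of a regular simplex, so that the unit vectors $f_i,f_j$ of adjacent neurons have inner product $-1/(\chi-1)$. For feasible $u,v$ put

$$u_i'=u_i\oplus\sqrt{\lambda(\chi-1)}\;v_i\otimes f_i .$$

Then $|u_i'|\le1$ and $W[u']=W[u]-\lambda W[v]$. Hence $\mathrm{sdp}_\alpha(W)=\mathrm{sdp}_0(W)$.

The level $2/\chi$ is sharp. For the complete graph on $\chi$ vertices with weights $-1$ we have $\mathrm{sdp}_0=\chi$, while equal unit vectors $v_i$ have value $\lambda\chi(\chi-1)$.

**The readout.** To obtain spins we use hyperplane rounding [8]. A standard Gaussian vector $\beta$ is common to all neurons. A neuron that holds a vector $a$ with $|a|\le1$ outputs

$$\mathrm{sgn}\left(\langle\beta,a\rangle+\sqrt{1-|a|^2}\,\beta'\right),$$

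with a fresh private standard Gaussian $\beta'$. This pads $a$ to unit length in a direction of its own. Both $\langle\beta,a\rangle$ and $|a|^2$ are running sums over the trials, so a neuron needs only a constant number of real registers. From now on we use the twinned machine with $\varepsilon=10^{-4}$ and read one twin of each neuron.

**Bilinear problems.** Let $\alpha=1$. Round $a_i=u_i\oplus v_i$ to $s_i$ and $b_i=u_i\oplus(-v_i)$ to $x_i$. Then $\sum w_{ij}\langle a_i,b_j\rangle=\mathrm{val}$.

We follow Rietz's argument as given in [3]. For a padded unit vector $a$, with $\beta$ now including the private coordinates, let $r_a=\mathrm{sgn}\langle\beta,a\rangle-\sqrt{2/\pi}\,\langle\beta,a\rangle$. Given the records,

$$\mathbb E\,s_ix_j=\frac2\pi\langle a_i,b_j\rangle+\mathbb E\,r_{a_i}r_{b_j},\qquad\mathbb E\,r_a^2=1-\frac2\pi .$$

Any vectors $a_i',b_i'$ of norm at most one satisfy $|\sum w_{ij}\langle a_i',b_j'\rangle|\le\mathrm{sdp}_1(W)$, as one sees by passing to half sums and half differences. Applying this to the residuals gives

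$$\mathbb E\,s^TWx\ge\frac2\pi\,\mathbb E\,\mathrm{val}-\left(1-\frac2\pi\right)\mathrm{sdp}_1(W)\ge0.27\,\mathrm{sdp}_1(W).$$

Any other rounding of the Grothendieck relaxation can be applied to the same records. Krivine's rounding, for example, gives the ratio $0.56$ [3]. A rectangular matrix $Q$ is treated with $W=\begin{pmatrix}0&Q\\Q^T&0\end{pmatrix}$, keeping the better of the two resulting solutions.

**Max cut.** Let $c_{ij}\ge0$ be edge weights, not all zero, and let $\mathrm{mc}$ be the weight of a maximum cut. By [8], the readout separates unit vectors $a,b$ with probability at least $0.87856\,|a-b|^2/4$.

For the full parallel machine let $Q$ be the Laplacian of the graph, and take $W=\begin{pmatrix}0&Q\\Q&0\end{pmatrix}$. This is the bipartite graph of [6], with the diagonal of $Q$ supplying the links between the two copies of a vertex. Let $\Gamma\ge4\,\mathrm{mc}$ be the maximum of

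$$Q[a]=\sum_{i<j}c_{ij}|a_i-a_j|^2$$

over vectors of norm at most one. Then $\mathrm{sdp}_1(W)\ge2\Gamma$.

Let $a$ and $a'$ be the families $u_i\oplus v_i$ on the two sides. Since $Q\succeq0$,

$$\mathrm{val}\le Q[a]+Q[a']\le Q[a]+\Gamma .$$

Thus $\mathbb E\,Q[a]\ge(1-4\varepsilon)\Gamma$. Padding only increases distances, so rounding $a$ gives an expected cut of at least $0.878\,\mathrm{mc}$.

A partially parallel machine can use the weights $w_{ij}=-c_{ij}$ directly. Put $\Sigma=\sum_{i,j}c_{ij}\le4\,\mathrm{mc}$. Then $\mathrm{sdp}_\alpha(W)\ge4\,\mathrm{mc}-\Sigma$ and $W[u]\ge\mathrm{val}-\alpha\Sigma$. Rounding $u$ gives an expected cut of at least

$$0.87856\cdot\frac{\Sigma+\mathbb E\,W[u]}4\ge0.87856\,(1-2\varepsilon-\alpha)\,\mathrm{mc}.$$

We collect these consequences.

**Theorem 2** *A locally cooled twinned machine with $O(n\log^8n)$ neurons, run for $O(\log^6n)$ trials and followed by the readout, achieves the following.*

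*i) With $\alpha=1$, for every symmetric $W$ with zero diagonal, it outputs $s,x$ with $\mathbb E\,s^TWx\ge0.27\max_{s',x'}s'^TWx'$.*

*ii) With $\alpha=1$, for every graph with nonnegative weights, it outputs a cut of expected weight at least $0.878\,\mathrm{mc}$.*

*iii) With any fixed $\alpha\in(0,\frac12]$ and $w_{ij}=-c_{ij}$, it outputs a cut of expected weight at least $0.878\,(1-\alpha)\,\mathrm{mc}$.*

*Moreover, $\mathrm{sdp}_\alpha(W)=\mathrm{sdp}_0(W)$ whenever $\alpha\le2/\chi$, where $\chi$ is the chromatic number of the graph of $W$.*

High connectivity helps this machine. For an unweighted $d$-regular graph in iii), the noise term without twins is $O(n\sqrt d\log^4n)$, while $\mathrm{mc}\ge nd/4$. If $d/\log^8n\to\infty$, the original $n$ neurons therefore achieve the same ratio up to $o(1)$.

The number of trials cannot be made $o(\log n)$, by a standard locality argument. Take a non-bipartite $d$-regular Ramanujan graph of girth $\Omega(\log n)$ [16], with $d$ a large constant. No cut contains more than a fraction $\frac12+d^{-1/2}$ of its edges. Two disjoint copies of it have the same size and the same local neighborhoods as its bipartite double cover, in which all edges can be cut. A run much shorter than the girth cuts the same expected fraction in both.

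The machine is also an algorithm in the usual sense. Twins share their fields, so a trial costs one multiplication by $W$ and $O(kn)$ further operations. For fixed $\varepsilon$, Theorem 1 thus solves the Grothendieck relaxation to expected *relative* error $2\varepsilon$ with nearly linear work and polylogarithmic depth, counting real operations. The fast solvers for signed matrices that we know have additive error $\varepsilon\sum|w_{ij}|$ [11] or $\varepsilon n\|W\|$ [5], and both scales can exceed the optimum by a power of $n$. For max cut, fast solvers were already known [4, 9]. What is new there is that a Boltzmann machine does the computation.

## 5 Conclusion

With local cooling and a polylogarithmic number of twins per neuron on average, a parallel Boltzmann machine approximates the semidefinite program (3) in polylogarithmically many trials, for fixed activation level and accuracy. This gives a precise sense to the real time use of full parallel machines proposed in [6], and it holds at every connectivity. The proof needs neither equilibrium nor mixing. It rests on the comparison between the bounded response of the spins and the exponential growth of an unstable linearization.

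Three questions remain. The exponents in (2) are surely too large, and we do not know whether a constant number of twins per neuron suffices for a constant ratio. We do not know whether a single configuration of the machine can replace the record. Finally, our argument says nothing about schedules with one common temperature.
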